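\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Optimum change detection with finite memory:\\ from the Shewhart test to CUSUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shewhart test stores nothing and solves Lorden's problem for small false alarm periods. CUSUM solves it for all periods but stores a real number. We solve the problems in between. For i.i.d.\ observations with known, mutually absolutely continuous pre- and post-change laws, and for every $N$ and every false alarm period $\gamma>1$, we express the smallest Lorden delay of a time-invariant, possibly randomized rule with $N$ memory states as the value of an explicit covering problem. It is attained by a quantized CUSUM. The formula yields sharp asymptotics as $\gamma\to\infty$. If $N/\log\gamma\to\infty$ and the post-change log-likelihood ratio has finite mean $I$ and a directly Riemann integrable density, the delay exceeds that of CUSUM by $(1+o(1))(\log\gamma)^3/(24I^2N^2)$, even when this quantity tends to zero. If $N$ is proportional to $\log\gamma$ and the log-likelihood ratio is unbounded, the delay is asymptotic to $\log\gamma$ times a covering density. For a change in a Gaussian mean we also obtain an explicit asymptotic formula for all $N=o(\log\gamma)$.
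\end{abstract}

\section{Introduction}
Independent observations $\xi_1,\xi_2,\ldots$ arrive one at a time. Their density is $f_\infty$ through an unknown time $\tau\ge0$ and $f_0$ afterwards. We write $\Pro_t,\Exp_t$ for probability and expectation when $\tau=t$, so that $\Pro_\infty$ describes the absence of a change. Throughout, the two laws are known, distinct and mutually absolutely continuous. Put
$$
\ell_t=\frac{f_0(\xi_t)}{f_\infty(\xi_t)},\qquad Z_t=\log\ell_t,\qquad I=\Exp_0[Z_1]\in(0,\infty].
$$
Let $\cF_t$ be generated by the observations, and any randomization, up to time $t$. Lorden \cite{Lorden} asked for the stopping time $T$ that minimizes
\begin{equation}
\cJ_{\rm L}(T)=\sup_{t\ge0}\operatorname{ess\,sup}\Exp_t[T-t\mid\cF_t,T>t]
\quad\text{subject to}\quad\Exp_\infty[T]\ge\gamma.
\label{eq:lorden}
\end{equation}
Moustakides \cite{M86} proved that the answer is Page's CUSUM test \cite{Page54},
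\begin{equation}
Y_0=1,\qquad Y_t=\max\{Y_{t-1}\ell_t,1\},\qquad T_{\rm C}=\inf\{t>0:Y_{t-1}\ell_t\ge\nu\},
\label{eq:cusum}
\end{equation}
with $\nu$ chosen to meet the constraint with equality. We denote its delay by $\cJ_{\rm C}(\gamma)$.

The older test of Shewhart \cite{Shewhart} stops as soon as $\ell_t\ge\nu$ and keeps no record of the past. Pollak and Krieger \cite{PK} and Moustakides \cite{M14} showed that it maximizes the worst-case probability of immediate detection. It is also pointed out in \cite{M14} that, for continuous likelihood ratios, this test solves \eqref{eq:lorden} itself when $\gamma\le1/\Pro_\infty(\ell_1\ge1)$. In that range memory has no value. Our subject is what a given amount of memory is worth outside that range, and how it should be used.

\subsection{Rules with finitely many states}
An \emph{$N$-state rule} has a register $s_t\in\{1,\ldots,N\}$, whose initial value may be random. When the register holds $i$ and $\xi$ is observed, the rule moves to $j\in\{1,\ldots,N,\partial\}$ with probability $K_{ij}(\xi)$. The symbol $\partial$ is the alarm, and $T$ is the time at which it is reached. The measurable functions $K_{ij}$ are arbitrary but do not depend on time, so a clock, if one is wanted, must be kept in the register. We study
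\begin{equation}
\cJ_N(\gamma)=\inf\{\cJ_{\rm L}(T):\ T\text{ is an $N$-state rule},\ \Exp_\infty[T]\ge\gamma\}.
\label{eq:problem}
\end{equation}

The Shewhart test has $N=1$. Charts with warning lines \cite{Page55}, charts with supplementary runs rules \cite{CW} and discretized CUSUM charts \cite{BE} are all finite-state rules. These works evaluate or tune charts of a prescribed form, whereas \eqref{eq:problem} compares all charts of a given size. Tajer and Heydari \cite{TH} recently extended the probability maximizing approach of \cite{M14} to longer detection windows. Their rules store a finite window of real numbers, which is a different notion of finite memory.

The closest earlier work concerns testing two hypotheses. Hellman and Cover \cite{HC} found the smallest error probability achievable with $N$ states and unlimited time. Their answer involves only the extreme values of the likelihood ratio, and for Gaussian data it is zero already with two states. Finite samples are considered in \cite{FH,CFH}, and Wilson \cite{Wilson} describes optimal automata for a Bayesian decision made at a geometric time. Accounting for time and memory together has proved difficult: the survey \cite{BOS} reports no nontrivial inference problem whose trade-off between samples and states is fully known. We know of no published general solution of \eqref{eq:problem} for any $N\ge2$.

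\subsection{Results and sources of the method}
Theorem~\ref{th:exact} solves \eqref{eq:problem} for all $N$ and $\gamma>1$, with no further assumption on the two laws. It reduces the search over all rules to the choice of $2N-1$ real numbers in a covering problem, from which an optimum rule is read off.

Section~\ref{sec:asym} evaluates the solution as $\gamma\to\infty$. Theorem~\ref{th:large} gives the loss relative to CUSUM, with its exact constant, when $N\gg\log\gamma$, $I<\infty$ and $Z_1$ has a regular density. Theorem~\ref{th:prop} treats $N$ proportional to $\log\gamma$ for unbounded $Z_1$. Theorem~\ref{th:small} treats $N\ll\log\gamma$ for a change in a Gaussian mean. In the Gaussian model, therefore, all three ranges are settled.

Several ideas are borrowed. Labelling states by ratios of occupation measures, and balancing the flow across a cut, go back to \cite{HC}. Placing the change only where a CUSUM statistic is at its floor is the device of \cite{M86} and Ritov \cite{Ritov}. The first-order condition for an optimal automaton appears in \cite{PR,Wilson}. The factor $1/12$ behind Theorem~\ref{th:large} is that of fine quantization \cite{Bennett}. The step we add is to show, with Blackwell's comparison theorem \cite{Blackwell}, that at the optimum the cut inequalities are sufficient as well as necessary for Lorden's criterion.

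\section{The covering approach}
For real $v$ define
\begin{equation}
\chi(v)=(1-e^v)^+,\qquad
\psi(v)=\Exp_\infty[(\ell_1-e^v)^+]-\chi(v),\qquad
\psi_\gamma(v)=\psi(v)+\frac{e^v}{\gamma}.
\label{eq:psi}
\end{equation}
A change of measure gives $\psi(v)=\Exp_0[\chi(v-Z_1)]-\chi(v)$, that is,
\begin{equation}
\psi(v)=\Exp_0[(e^{v-Z_1}-1)^+]\ \text{ for }v\le0,\qquad
\psi(v)=\Exp_0[(1-e^{v-Z_1})^+]\ \text{ for }v\ge0.
\label{eq:psi2}
\end{equation}
Thus $\psi$ is continuous, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. It vanishes at $\pm\infty$, and $0<\psi(0)<1$. By Fubini's theorem, $\int\psi=\Exp_0[Z_1-1+e^{-Z_1}]=I$.

A \emph{cover with $n$ terms} consists of weights $m_1,\ldots,m_n\ge0$ and locations $x_1=0$, $x_2,\ldots,x_n\ge0$ such that
\begin{equation}
F(v):=m_1\chi(v)+\sum_{i=1}^nm_i\,\psi_\gamma(v-x_i)\ge1\qquad\text{for all real }v.
\label{eq:cover}
\end{equation}
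Its \emph{total weight} is $\sum_im_i$. Letting $v\to-\infty$ shows that $m_1\ge1$.

\begin{theorem}\label{th:exact}
Let $N\ge1$ and $\gamma>1$.

i) The value of \eqref{eq:problem} is
\begin{equation}
\cJ_N(\gamma)=\min\Big\{\sum_im_i:\ (m_i,x_i)\text{ is a cover with at most $N$ terms}\Big\}.
\label{eq:main}
\end{equation}

ii) Take a minimizing cover with the fewest terms, order it so that $0=x_1<\cdots<x_n$, and put $y_i=e^{x_i}$. There are thresholds $0=\nu_0\le\nu_1\le\cdots\le\nu_n<\infty$ such that \eqref{eq:problem} is attained by the quantized CUSUM
\begin{equation}
Y_0=1;\qquad Y_t=y_j\ \text{ if }\ \nu_{j-1}<Y_{t-1}\ell_t<\nu_j;\qquad\text{stop if }\ Y_{t-1}\ell_t>\nu_n,
\label{eq:qcusum}
\end{equation}
with a suitable randomization when $Y_{t-1}\ell_t$ equals a threshold.

iii) If $\ell_1$ has a continuous distribution, no randomization is needed, and the thresholds are given by
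\begin{equation}
\sum_{i=1}^n\pi_i\Pro_\infty(y_i\ell_1>\nu_j)=1+\sum_{k>j}\pi_k\quad(1\le j\le n),
\qquad\text{where }\ \pi_i=\frac{\gamma\,m_i/y_i}{\sum_km_k/y_k}.
\label{eq:thresholds}
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Each term of the cover is a state of the optimum rule. The weight $m_i$ is the mean time spent in that state under $\Pro_0$, and $\pi_i$ is the mean time spent there under $\Pro_\infty$. For fixed locations, \eqref{eq:main} is a linear program in the weights.

\subsection{The Shewhart test as a cover with one term}
Assume here, as in \cite{M14}, that the distribution function of $\ell_1$ is continuous and strictly increasing, and let $\Pro_\infty(\ell_1\ge\nu)=1/\gamma$. We have $\chi(v)+\psi_\gamma(v)=\kappa(e^v)$, where $\kappa(u)=\Exp_\infty[(\ell_1-u)^+]+u/\gamma$. This convex function has its unique minimum at $u=\nu$. The minimum value is $\beta=\Pro_0(\ell_1\ge\nu)$, the optimal detection probability of \cite{M14}. Hence $\cJ_1(\gamma)=1/\beta$, and \eqref{eq:qcusum} is the Shewhart test.

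Suppose $\nu\le1$. Since $\psi_\gamma$ increases on $(-\infty,0]$, every cover satisfies $1\le F(\log\nu)\le\beta\sum_im_i$. So $\cJ_N=\cJ_1$ for all $N$, in agreement with \cite{M14}.

Suppose $\nu>1$, and consider $(1-\epsilon)\kappa(e^v)+\epsilon\psi_\gamma(v-\log\nu)$. On a neighborhood of $\log\nu$ the function $\psi_\gamma(v-\log\nu)$ exceeds $\beta$ by a fixed amount, because $\psi_\gamma(0)=\kappa(1)>\beta$. Outside that neighborhood $\kappa(e^v)$ does. For small $\epsilon$ the infimum of the combination therefore exceeds $\beta$, and rescaling gives $\cJ_2<\cJ_1$. Thus the range found in \cite{M14} is the whole range of optimality of the Shewhart test, and beyond it one bit of memory already helps.

\medskip
\textsc{Example 1}: Let $0<a\le\ell_1\le b<\infty$. Then $\psi$ vanishes outside $(\log a,\log b)$. In any cover with at most $N$ terms, all the functions $\psi(v-x_i)$ must therefore vanish at some common point of the closed interval $[\log b,\ \log b+(N-1)\log(b/a)]$. Evaluating \eqref{eq:cover} there gives
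$$
\cJ_N(\gamma)\ge\frac{\gamma}{b}\Big(\frac ab\Big)^{N-1}.
$$
The factor $b/a$ per state is the one found by Hellman and Cover \cite{HC}. It uses only the support of $\psi$, while \eqref{eq:main} uses its shape.

\section{Optimum delay for large false alarm periods}\label{sec:asym}
In this section $\gamma\to\infty$, the two laws are fixed, and $N$ may depend on $\gamma$. Roughly, \eqref{eq:cover} asks that $N$ weighted translates of $\psi$ cover an interval of length $\log\gamma$. The answer depends on whether they are dense, a constant distance apart, or sparse.

\subsection{Large memory}
\begin{theorem}\label{th:large}
Suppose that $I<\infty$ and that under $\Pro_0$ the variable $Z_1$ has a directly Riemann integrable density. If $\gamma\to\infty$ and $N/\log\gamma\to\infty$, then
\begin{equation}
\cJ_N(\gamma)-\cJ_{\rm C}(\gamma)=(1+o(1))\,\frac{(\log\gamma)^3}{24\,I^2N^2}.
\label{eq:large}
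\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The condition on the density holds, for instance, if it is almost everywhere continuous and at most $C/(1+x^2)$. There is no additive error term in \eqref{eq:large} and no upper restriction on $N$, so the formula remains sharp when the loss is a vanishing fraction of one observation. The two laws enter only through $I$.

Since $\cJ_N$ is nonincreasing in $N$, it follows under the same assumptions that the loss stays bounded if and only if $\liminf N/(\log\gamma)^{3/2}>0$. It tends to zero if and only if this ratio tends to infinity.

\subsection{Memory proportional to $\log\gamma$}
For $s>0$ define the \emph{covering density}
\begin{equation}
\cC(s)=\inf\Big\{\frac1L\sum_{i=1}^nm_i:\ \sum_{i=1}^nm_i\psi(v-x_i)\ge1\text{ on }[0,L],\ \ n\le sL\Big\},
\label{eq:density}
\end{equation}
where the infimum is over $L>0$, $n\ge1$, $m_i\ge0$ and real $x_i$.

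\begin{theorem}\label{th:prop}
Suppose that $Z_1$ is essentially unbounded, above or below. Then $\cC$ is finite, nonincreasing and convex on $(0,\infty)$. If $\gamma\to\infty$ and $N/\log\gamma\to s\in(0,\infty)$, then $\cJ_N(\gamma)/\log\gamma\to\cC(s)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

So $\cC(s)$ takes the place of Lorden's constant $1/I$. Integrating the constraint in \eqref{eq:density} shows that $\cC(s)\ge1/I$.

\subsection{Small memory}
With sparse translates the tails of $\psi$ decide the answer, which therefore depends on the model. We treat the Gaussian case, and write $\varphi$ for the standard normal density.

\begin{theorem}\label{th:small}
Let the observations be Gaussian with variance $1$ and a mean that changes from $0$ to $\mu>0$. Let $z>0$ be the unique solution of
\begin{equation}
\frac{z^3}{4\mu^2\varphi(z)}\exp\Big\{(2N-1)\mu z+\frac{\mu^2}2\Big\}=\gamma.
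\label{eq:z}
\end{equation}
If $\gamma\to\infty$ and $1\le N=o(\log\gamma)$, then
\begin{equation}
\cJ_N(\gamma)=(1+o(1))\Big(N+\frac z{2\mu}\Big)\frac{z^2}{2\mu\varphi(z)}.
\label{eq:small}
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\textsc{Example 2}: The Gaussian model satisfies the hypotheses of all three theorems. For fixed $N$, \eqref{eq:z} gives $z=\sqrt{2\log\gamma}-(2N-1)\mu+o(1)$, and so
$$
\cJ_N(\gamma)\sim\gamma\exp\Big\{-(2N-1)\mu\sqrt{2\log\gamma}+\big((2N-1)^2-\tfrac12\big)\mu^2\Big\}.
$$
The case $N=1$ is the delay of the Shewhart test. For $N\sim c\sqrt{\log\gamma}$ the delay becomes a fractional power of $\gamma$:
$$
\frac{\log\cJ_N(\gamma)}{\log\gamma}\to\Big(\sqrt{1+2\mu^2c^2}-\sqrt2\,\mu c\Big)^2.
$$
For $N\sim s\log\gamma$ it is asymptotic to $\cC(s)\log\gamma$. For $N\sim c(\log\gamma)^{3/2}$ it exceeds the CUSUM delay by $1/(6\mu^4c^2)+o(1)$ observations.

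\medskip
\textsc{Remark}: Only the memory carried from one observation to the next is counted, and the current observation may be processed exactly. A limit on the resolution of the observations is handled in Theorem~\ref{th:exact} by taking $f_\infty,f_0$ to be the laws of the rounded data. We make no claim about rules with a free clock or about Pollak's criterion. Nor do we have a closed form for $\cC(s)$.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\textsc{Proof of Theorem \ref{th:exact}.}
Write $\ell=\ell_1$. For a given rule let
$$
P_{ij}=\Exp_\infty[K_{ij}(\xi_1)],\qquad Q_{ij}=\Exp_\infty[\ell K_{ij}(\xi_1)]
$$
be the transition probabilities before and after the change. They vanish for the same pairs $(i,j)$. The square matrices $P,Q$ omit the column $\partial$. Call the rule \emph{proper} if $\partial$ can be reached from every state. The mean times to the alarm from the various states are then the entries of $G=(\Id-P)^{-1}\one$ under $\Pro_\infty$ and of $D=(\Id-Q)^{-1}\one$ under $\Pro_0$. Set $G_\partial=D_\partial=0$. By the Markov property, $\cJ_{\rm L}(T)$ is the largest $D_i$ over the states that can be visited.

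We first rewrite \eqref{eq:cover}. Take $W>0$, $\pi_i>0$ and $y_i\ge1$, with $y_i=1$ for at least one $i$. Put $m_i=\pi_iy_i/W$ and $x_i=\log y_i$, and merge the indices with $y_i=1$ into the first term. With $u=e^v$ and $\Psi(u)=\sum_i\pi_i\Exp_\infty[(y_i\ell-u)^+]$, definition \eqref{eq:psi} gives
$$
WF(v)=\Psi(u)-\sum_{i:y_i>1}\pi_i(y_i-u)^++\frac u\gamma\sum_i\pi_i.
$$
Consequently the condition
\begin{equation}
\Psi(u)\ge W-u+\sum_{i:y_i>1}\pi_i(y_i-u)^+\qquad\text{for all }u>0
\label{eq:cut}
\end{equation}
implies \eqref{eq:cover} when $\sum_i\pi_i\ge\gamma$, and is equivalent to it when $\sum_i\pi_i=\gamma$.

\smallskip
\emph{Step 1: every rule gives a cover.}
Suppose that row vectors $\pi>0$, $\omega$, $w\ge0$ and a probability vector $\alpha$ satisfy
\begin{equation}
\pi=\alpha+\pi P,\qquad\omega=w+\omega Q,\qquad\omega\ge\pi,\qquad\omega_j=\pi_j\ \text{ whenever }w_j>0,
\label{eq:flow}
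\end{equation}
and that $W=\sum_jw_j>0$. We claim that \eqref{eq:cut} holds with $y_i=\omega_i/\pi_i$.

Summing the two equations over the states gives $\sum_i\pi_iP_{i\partial}=1$ and $\sum_i\omega_iQ_{i\partial}=W$. Let $A$ consist of $\partial$ and the states with $y_j>\max\{u,1\}$. Then
$$
\Psi(u)\ge\sum_i\pi_i\Exp_\infty\Big[(y_i\ell-u)\sum_{j\in A}K_{ij}(\xi_1)\Big]
=\sum_{j\in A}\sum_i(\omega_iQ_{ij}-u\pi_iP_{ij}).
$$
The term $j=\partial$ equals $W-u$. Every other $j\in A$ has $w_j=0$, so its term equals $\omega_j-u(\pi_j-\alpha_j)\ge\pi_j(y_j-u)$. This proves the claim.

Now take an $N$-state rule with $\Exp_\infty[T]\ge\gamma$ and $\cJ_{\rm L}(T)<\infty$, and delete the states that are never visited. What remains is proper. Let $\alpha$ be the initial distribution and $\pi=\alpha(\Id-P)^{-1}$. Then $\pi>0$ and $\sum_i\pi_i=\Exp_\infty[T]\ge\gamma$.

The componentwise iteration $\omega^{(0)}=0$, $\omega^{(k+1)}=\max\{\pi,\omega^{(k)}Q\}$ is nondecreasing and bounded by $\pi(\Id-Q)^{-1}$. Its limit $\omega$, together with $w=\omega-\omega Q$, satisfies \eqref{eq:flow}. Also $w\ne0$, because $\omega=w(\Id-Q)^{-1}\ne0$. We obtain a cover with at most $N$ terms and total weight
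\begin{equation}
\frac1W\sum_i\omega_i=\frac1W\sum_jw_jD_j\le\cJ_{\rm L}(T).
\label{eq:weight}
\end{equation}
Writing $J$ for the infimum of the total weights of covers with at most $N$ terms, we have shown that $J\le\cJ_N(\gamma)$.

\smallskip
\emph{Step 2: a minimizing cover gives a rule.}
The single term $m_1=\gamma$ is a cover, so $J\le\gamma$. The infimum is attained. Indeed, along a subsequence of a minimizing sequence the weights converge and the locations converge in $[0,\infty]$. A term whose location tends to infinity tends to zero pointwise and can be dropped.

Fix a minimizer with the fewest terms, say $n$. Its weights are positive. Its locations are distinct, since merging equal locations does not decrease $F$. Put
$$
y_i=e^{x_i},\qquad W=\frac{\gamma}{\sum_km_k/y_k},\qquad\omega_i=Wm_i,\qquad\pi_i=\omega_i/y_i.
$$
Then $\sum_i\pi_i=\gamma$, so \eqref{eq:cut} holds. Moreover $W\ge\gamma/J\ge1$ and $\pi_1=\omega_1\ge W$.

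We use Blackwell's theorem for dichotomies \cite{Blackwell} (see also \cite{Strassen}) in the following form. \emph{Let $\Pi$ be a finite measure on $[0,\infty)$ with finite first moment. Let $p_j,q_j\ge0$ be finitely many numbers with $\sum_jp_j=\int d\Pi$ and $\sum_jq_j=\int r\,\Pi(dr)$, and with $q_j=0$ whenever $p_j=0$. Suppose that $\int(r-u)^+\Pi(dr)\ge\sum_j(q_j-up_j)^+$ for all $u>0$. Then there are measurable $\delta_j\ge0$ with $\sum_j\delta_j=1$, $\int\delta_j\,d\Pi=p_j$ and $\int r\delta_j(r)\,\Pi(dr)=q_j$.}

Take $\Pi=\sum_i\pi_i\Pro_\infty(y_i\ell\in\cdot)$ and
$$
(p_1,q_1)=(\pi_1-1,\ \pi_1-W),\qquad(p_j,q_j)=(\pi_j,\omega_j)\ \ (2\le j\le n),\qquad(p_\partial,q_\partial)=(1,W).
$$
The totals agree, and $0\le q_1\le p_1$. We must check that $\Psi(u)\ge\sum_j(q_j-up_j)^+$. If $q_1>up_1$, then $u<1$ and all the differences $q_j-up_j$ are positive. Their sum is $\int(r-u)\Pi(dr)\le\Psi(u)$. If $q_1\le up_1$, the required inequality is \eqref{eq:cut} for $u\le W$, and follows from Jensen's inequality for $u>W$.

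Define $K_{ij}(\xi_1)=\delta_j(y_i\ell)$ and start in state $1$. With $e_1$ the first unit vector, the conclusion of Blackwell's theorem says that \eqref{eq:flow} holds with $\alpha=e_1$ and $w=We_1$.

This rule is proper. To see it, let $B$ be the set of states from which $\partial$ cannot be reached. No transition leaves $B$. Summing $\pi=e_1+\pi P$ over $B$ then shows that $1\notin B$ and that no transition enters $B$. Hence \eqref{eq:flow}, and with it \eqref{eq:cut}, holds for the states outside $B$ alone. Inequality \eqref{eq:cut} stays true when $\sum_{j\in B}\pi_j$ is added to $\pi_1$, and this restores the total $\gamma$. The result is a cover of total weight $J-\sum_{j\in B}\pi_j(y_j-1)/W$. By minimality, $B$ is empty.

It follows that $\pi=e_1(\Id-P)^{-1}$ and $\omega=We_1(\Id-Q)^{-1}$. Thus $G_1=\gamma$ and $D_1=J$.

\smallskip
\emph{Step 3: state $1$ is the worst state.}
Let $K'$ be any transition law on the same $n$ states. Consider $K^\epsilon=(1-\epsilon)K+\epsilon K'$, started in state $1$, which is proper for $0\le\epsilon<1$. Put $\pi^\epsilon=e_1(\Id-P^\epsilon)^{-1}$ and $\omega^\epsilon=W^\epsilon e_1(\Id-Q^\epsilon)^{-1}$, with $W^\epsilon$ chosen so that $\omega_1^\epsilon=\pi_1^\epsilon$. For small $\epsilon$, continuity gives $\omega_j^\epsilon>\pi_j^\epsilon>0$ for $j\ge2$. So \eqref{eq:flow} holds with $w=W^\epsilon e_1$. By the claim in Step~1 and the equality in \eqref{eq:weight},
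\begin{equation}
G_1^\epsilon\ge\gamma\quad\Longrightarrow\quad D_1^\epsilon\ge J=D_1.
\label{eq:local}
\end{equation}
The derivatives of $G_1^\epsilon$ and $WD_1^\epsilon$ at $\epsilon=0$ are
$$
a(K')=\sum_{i,j}\pi_i\Exp_\infty[K'_{ij}-K_{ij}]\,G_j,\qquad
b(K')=\sum_{i,j}\pi_i\Exp_\infty[y_i\ell(K'_{ij}-K_{ij})]\,D_j.
$$
The pairs $(a(K'),b(K'))$ form a convex set. By \eqref{eq:local} it misses the open quadrant $\{a>0,\ b<0\}$. Hence there are $\lambda,\lambda'\ge0$, not both zero, with $\lambda a(K')\le\lambda'b(K')$ for all $K'$.

If $K'$ always moves to a state with the largest $G_j$, then $a(K')=\sum_i\pi_i(\max_jG_j-G_i+1)>0$. So $\lambda'>0$, and we take $\lambda'=1$. Since $K'$ is arbitrary and all $\pi_i$ are positive, we conclude that, almost surely,
\begin{equation}
K_{ij}(\xi_1)>0\quad\text{only if $j$ maximizes }\ \lambda G_j-y_i\ell D_j\ \text{ over }\{1,\ldots,n,\partial\}.
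\label{eq:argmax}
\end{equation}
Here $\lambda>0$, for otherwise the rule would stop at once, contrary to $G_1=\gamma>1$.

For any two states $i,k$, the equations $G=\one+PG$ and $D=\one+QD$ together with \eqref{eq:argmax} give
\begin{equation}
\lambda G_k-y_iD_k=\lambda-y_i+\Exp_\infty\Big[\sum_jK_{kj}(\xi_1)(\lambda G_j-y_i\ell D_j)\Big]\le\lambda G_i-y_iD_i.
\label{eq:swap}
\end{equation}
Adding the same inequality with $i$ and $k$ exchanged yields $(y_i-y_k)(D_i-D_k)\le0$. Hence $D_1\ge\cdots\ge D_n$, and the rule has $\cJ_{\rm L}(T)=D_1=J$. This proves i) and shows that the rule is optimum.

\smallskip
\emph{Step 4: the form of the rule.}
Suppose $D_i=D_k$ for some $i<k$. Then \eqref{eq:swap}, used in both directions, gives $G_i=G_k$. Redirect to $i$ all transitions into $k$, and delete $k$. The remaining entries of $G$ and $D$ are finite positive solutions of the linear equations of the new rule. That rule is therefore proper and has these same mean times. Step~1 now produces a minimizing cover with fewer than $n$ terms, a contradiction.

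So $D_1>\cdots>D_n>D_\partial=0$, and the lines $r\mapsto\lambda G_j-rD_j$ have strictly increasing slopes in the order $1,\ldots,n,\partial$. As $r$ grows, the highest line moves forward in this order and is eventually the line of $\partial$. Thus \eqref{eq:argmax} has the form \eqref{eq:qcusum}, which proves ii).

If $\ell$ has a continuous distribution, ties have probability zero. Then \eqref{eq:thresholds} is the identity $\Pi((\nu_j,\infty))=p_\partial+\sum_{k>j}p_k$, and any two solutions of it define almost surely the same rule. This proves iii).\qed

\bigskip
\textsc{Proof of Theorem \ref{th:large}.}
Let $f$ be the density of $Z_1$ under $\Pro_0$, so that $\psi=f*\chi-\chi$.

\smallskip
\emph{Step 1: CUSUM as a cover with infinitely many terms.}
Let $e^h>1$ be the CUSUM threshold with false alarm period $\gamma$. Put $S_0=0$, $S_k=Z_1+\cdots+Z_k$, and
$$
\sigma=\inf\{k\ge1:S_k\notin(0,h)\},\qquad p_0=\Pro_0(S_\sigma\ge h),\qquad p_\infty=\Pro_\infty(S_\sigma\ge h).
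$$
Page's formulas \cite{Page54} read $\cJ_{\rm C}(\gamma)=\Exp_0[\sigma]/p_0$ and $\gamma=\Exp_\infty[\sigma]/p_\infty$. Uniformly in $h$ we have $p_0\ge\Pro_0(S_k>0\text{ for all }k\ge1)>0$ and $1\le\Exp_\infty[\sigma]=O(1)$. Also $p_\infty=\Exp_0[e^{-S_\sigma};S_\sigma\ge h]$, and the overshoot over $h$ is tight because $I<\infty$. Therefore $h=\log\gamma+O(1)$. Set
$$
\theta=h/N\to0,\qquad B=[\sqrt h,\ h-\sqrt h].
$$

Define the measure $M(\cdot)=p_0^{-1}\sum_{k\ge0}\Pro_0(S_k\in\cdot,\ k<\sigma)$. Its total mass is $\cJ_{\rm C}(\gamma)$. It has an atom $1/p_0$ at $0$ and, by the strong Markov property, the density
$$
M'(x)=\frac{U(x)-\Exp_0[U(x-S_\sigma)]}{p_0}\quad\text{on }(0,h),\qquad\text{where }U=\sum_{k\ge1}f^{*k}.
$$
For a directly Riemann integrable $f$ with mean $I\in(0,\infty)$, the renewal theorem on the line \cite[Section XI.9]{Feller} shows that $U$ is bounded, with limits $1/I$ at $+\infty$ and $0$ at $-\infty$. For $x\in B$ we have $x-S_\sigma\le-\sqrt h$ with probability $p_0$, and $x-S_\sigma\ge\sqrt h$ otherwise. Hence
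\begin{equation}
\sup_{(0,h)}M'=O(1),\qquad\sup_B|M'-1/I|\to0,\qquad\cJ_{\rm C}(\gamma)\sim h/I.
\label{eq:M}
\end{equation}

Summing the expected increments of $\chi(v-S_k)$ up to time $\sigma$ gives
$$
p_0\,(\psi*M)(v)+\chi(v)=\Exp_0[\chi(v-S_\sigma)]\ge\Exp_0[1-e^{v-S_\sigma};S_\sigma\ge h]=p_0-e^vp_\infty,
$$
with equality for $0\le v\le h$. A change of measure gives $\int e^{-x}M(dx)=\Exp_\infty[\sigma]/p_0=\gamma p_\infty/p_0$. So the function $R=\psi_\gamma*M$ satisfies
\begin{equation}
\chi/p_0+R\ge1\ \text{ everywhere},\qquad R=1\ \text{ on }[0,h],\qquad R\le1\ \text{ on }(-\infty,h].
\label{eq:R}
\end{equation}
The last statement holds because $R$ is nondecreasing on $(-\infty,0]$.

\smallskip
\emph{Step 2: upper bound.}
Divide $(0,h)$ into $N-1$ cells as follows. Each of the two end intervals outside $B$ is cut into $\lceil Nh^{-1/4}\rceil$ equal cells, whose length is $o(\theta)$. The interval $B$ is cut into the remaining $(1-o(1))N$ equal cells, of length $\theta_1\sim\theta$.

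Form $\bar M$ by keeping the atom at $0$ and replacing $M$ on each cell by one atom with the same mass and the same integral of $e^{-x}$. This atom lies in the cell. Let $\Delta=\chi*(M-\bar M)$. A cell lying on one side of $v$ contributes nothing to $\Delta(v)$, since there $\chi(v-x)$ is an affine function of $e^{-x}$.

Let $v$ lie in the cell $(a,b)$. Jensen's inequality gives $\Delta(v)\ge0$. The value $\Delta(v)$ does not change if $(1-e^{v-x})^+$ is replaced by $(e^{v-x}-1)^+$, because the two differ by an affine function of $e^{-x}$. Dropping the contribution of $\bar M$ from either expression, we get
$$
\Delta(v)\le\min\Big\{\int_v^b(1-e^{v-x})M(dx),\ \int_a^v(e^{v-x}-1)M(dx)\Big\}
\le\frac{e^{b-a}}2\min\{v-a,b-v\}^2\sup_{(a,b)}M'.
$$
Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. By \eqref{eq:M}, uniformly in real $v$,
$$
0\le\Delta(v)\le\frac{\theta^2}{2I}\Big\langle\frac{v-\sqrt h}{\theta_1}\Big\rangle^2+o(\theta^2).
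$$
The periodic function $\langle x\rangle^2$ has mean $1/12$. Approximating $f$ in $L^1$ by step functions shows that $\int f(x)\langle(v-x)/\theta_1\rangle^2dx\to1/12$ uniformly in $v$. Thus $\sup_v(f*\Delta)(v)\le(1+o(1))\theta^2/(24I)$, and by \eqref{eq:R},
$$
\chi/p_0+\psi_\gamma*\bar M=\chi/p_0+R-f*\Delta+\Delta\ge1-(1+o(1))\frac{\theta^2}{24I}.
$$
Dividing $\bar M$ by the right-hand side gives a cover with at most $N$ terms. Theorem~\ref{th:exact} and \eqref{eq:M} yield
\begin{equation}
\cJ_N(\gamma)\le\cJ_{\rm C}(\gamma)+(1+o(1))\frac{h\theta^2}{24I^2}.
\label{eq:upper}
\end{equation}

\smallskip
\emph{Step 3: lower bound.}
Take a minimizing cover, with total weight $J=\cJ_N(\gamma)$. By \eqref{eq:R}, $\int F(h-x)M(dx)=\sum_im_iR(h-x_i)\le J$. Since $F\ge1$, it follows from \eqref{eq:M} that
\begin{equation}
J-\cJ_{\rm C}(\gamma)\ge\int\big(F(h-x)-1\big)M(dx)\ge\frac{1-o(1)}I\int_B(F-1).
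\label{eq:dual}
\end{equation}

Put $\rho(v)=\sum_im_if(v-x_i)$. We first show that
\begin{equation}
\big\|\rho-I^{-1}\one_{[0,h]}\big\|_1=o(h).
\label{eq:flat}
\end{equation}
Let $F_0(v)=\sum_im_i\psi(v-x_i)$. By \eqref{eq:upper}, $\int F_0=IJ\le h+o(h)$. By \eqref{eq:cover}, $F_0(v)\ge(1-Je^v/\gamma)^+$ for $v\ge0$, so $\int_0^h(1-F_0)^+=O(\log h)$. Together these give $\|F_0-\one_{[0,h]}\|_1=o(h)$.

In the sense of distributions, $\chi''-\chi'$ is the unit mass at $0$. Hence the Fourier transforms satisfy $(s^2+\mathrm{i}s)\hat\psi(s)=1-\hat f(s)$. As $|\hat f(s)|<1$ for $s\ne0$ and $\hat\psi(0)=I$, the transform $\hat\psi$ has no real zero. Wiener's theorem \cite{Wiener} states that in this case the functions $\psi*g$, $g\in L^1$, are dense in $L^1$. Given $\epsilon>0$, fix $g$ with $\|f-\psi*g\|_1\le\epsilon$. Then $|I\int g-1|\le\epsilon$, and
$$
\|\rho-g*\one_{[0,h]}\|_1\le\epsilon J+\|g\|_1\,o(h),\qquad
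\Big\|g*\one_{[0,h]}-\one_{[0,h]}\int g\Big\|_1\le2\int|g(x)|\min\{|x|,h\}\,dx=o(h).
$$
The norm in \eqref{eq:flat} is thus at most $2\epsilon h/I+o(h)$, which proves \eqref{eq:flat}.

The locations $x_i$ cut $B$ into intervals. On one of them, say $(a,b)$, the function $F-1$ differs from $\rho*\chi$ by a linear combination of $1$ and $e^v$. Choose $c\in(a,b)$ with $(b-a)e^c=\int_a^be^vdv$. The functional $\mathcal L[q]=\int_a^bq-(b-a)q(c)$ vanishes on $1$ and on $e^v$. Since $F(c)\ge1$,
$$
\int_a^b(F-1)\ge\mathcal L[F-1]=\int\rho(x)\,\mathcal L[\chi(\cdot-x)]\,dx.
$$
Direct calculation shows that $\mathcal L[\chi(\cdot-x)]$ is zero for $x\notin(a,b)$, and that
$$
\mathcal L[\chi(\cdot-x)]=\int_a^x(1-e^{v-x})\,dv\ \ (a<x\le c),\qquad
\mathcal L[\chi(\cdot-x)]=\int_x^b(e^{v-x}-1)\,dv\ \ (c\le x<b).
$$
Let $X$ consist of the $x_i$ and the two endpoints of $B$, and put $r(x)=\min\{\operatorname{dist}(x,X),\theta/2\}$. Both integrals above are at least $(1-\theta)r(x)^2/2$. Summing over the intervals and using \eqref{eq:flat}, we obtain
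\begin{equation}
\int_B(F-1)\ge\frac{1-\theta}2\int_B\rho\,r^2=\frac1{2I}\int_Br^2-o(h\theta^2).
\label{eq:gap}
\end{equation}

Finally, $\theta^2/4-r(x)^2\le\sum_{x'\in X}(\theta^2/4-(x-x')^2)^+$, and each summand has integral $\theta^3/6$. Therefore
$$
\int_Br^2\ge(h-2\sqrt h)\frac{\theta^2}4-(N+2)\frac{\theta^3}6=\Big(\frac1{12}-o(1)\Big)h\theta^2.
$$
With \eqref{eq:dual} and \eqref{eq:gap}, this gives the reverse of \eqref{eq:upper}. Since $h\theta^2\sim(\log\gamma)^3/N^2$, the theorem follows.\qed

\bigskip
\textsc{Proof of Theorem \ref{th:prop}.}
Call a family that is admissible in \eqref{eq:density} a \emph{block} of length $L$. As $Z_1$ is unbounded, \eqref{eq:psi2} shows that $\psi$ is positive on a half-line. One translate with a large weight then covers any bounded interval, so $\cC$ is finite. It is clearly nonincreasing.

Let $s_1<s_2$ and $0<p<1$. Take nearly optimal blocks for $s_1$ and $s_2$, and lay copies of them end to end. The copies of the first can be made to occupy a fraction of the total length that is at least $p$ and arbitrarily close to $p$. The result is a block for $ps_1+(1-p)s_2$. Hence $\cC$ is convex, and therefore continuous.

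For the upper bound, fix $0<s'<s$, $\epsilon>0$, and a block for $s'$ of length $L$ and total weight at most $(\cC(s')+\epsilon)L$. Choose $b\ge0$ so that all its locations are at least $-b$. The first term, with $m_1=1/\psi(0)\ge1$, ensures \eqref{eq:cover} for $v\le0$ and for $v\ge\log\gamma$. A fixed finite family of translates located in $[0,b]$ ensures it on $[0,b]$. The rest is covered by $\lceil L^{-1}\log\gamma\rceil$ copies of the block, shifted by $b,b+L,\ldots$. This cover has at most $s'\log\gamma+O(1)\le N$ terms for large $\gamma$. So $\limsup\cJ_N(\gamma)/\log\gamma\le\cC(s')+\epsilon$. Now let $s'\uparrow s$ and $\epsilon\downarrow0$.

For the lower bound, take a minimizing cover. By what we have just shown, its total weight $J$ is $O(\log\gamma)$. Put $L=\log\gamma-2\log\log\gamma$. On $[0,L]$ we have $\sum_im_i\psi(v-x_i)\ge1-Je^L/\gamma=1-o(1)$. Hence $J\ge(1-o(1))L\,\cC(N/L)$, and continuity of $\cC$ completes the proof.\qed

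\bigskip
\textsc{Proof of Theorem \ref{th:small}.}
Here $I=\mu^2/2$. The left side of \eqref{eq:z} increases from $0$ to $\infty$ with $z$, and $N=o(\log\gamma)$ forces $z\to\infty$. Put
$$
m=\frac{z^2}{2\mu\varphi(z)},\qquad a=\frac{mz}{2\mu},\qquad\text{so that}\qquad\gamma=a\,e^{(2N-1)\mu z+I}.
$$
We must show that $\cJ_N(\gamma)\sim Nm+a$.

Let $g(r)=\psi(I+\mu r)$. By \eqref{eq:psi2}, $g(r)$ equals $\int_0^\infty(1-e^{-\mu s})\varphi(r+s)\,ds$ for $r\ge-\mu/2$, and $\int_0^\infty(e^{\mu s}-1)\varphi(r-s)\,ds$ for $r\le-\mu/2$. Substituting $s/|r|$ for $s$ and using dominated convergence gives $g(r)\sim\mu\varphi(r)/r^2$ as $|r|\to\infty$. This has two consequences:
\begin{gather}
2m\,g\big(\pm(z+\eta/z)\big)\to e^{-\eta}\qquad\text{uniformly for }|\eta|\le1,
\label{eq:g1}\\
2m\,g(r)\le(1+o(1))\,e^{z^2-z|r|}\qquad\text{uniformly for real }r.
\label{eq:g2}
\end{gather}
Both are read from the identity
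$$
2m\,g(r)\,e^{z|r|-z^2}=\frac{z^2g(r)}{\mu\varphi(r)}\,e^{-(|r|-z)^2/2}.
$$
For \eqref{eq:g2}, the first factor on the right is at most $1+o(1)$ when $|r|\ge z-\sqrt z$. For the other values of $r$ the product is $O(z^2e^{-z/2})$, because $g/\varphi$ is bounded.

\smallskip
\emph{Upper bound.}
Take $x_i=2\mu z(i-1)$ for $1\le i\le N$, with $m_1=m+a$ and $m_i=m$ for $i\ge2$. For $v\le0$ we have $F(v)\ge m\psi(0)\to\infty$. For $v\ge0$ write $v=I+\mu r$. When $z$ is large, one of three cases occurs.

(a) The point $r$ is within $z-1/z$ of some $2z(i-1)$. Since $g$ is unimodal, \eqref{eq:g1} shows that term $i$ alone contributes at least $e/2-o(1)>1$.

(b) We have $r=2z(i-1)+z+\eta/z$ with $i<N$ and $|\eta|\le1$. By \eqref{eq:g1}, terms $i$ and $i+1$ contribute at least $\cosh\eta-o(1)$.

(c) We have $r\ge(2N-1)z-1/z$. Then $F(v)\ge ae^v/\gamma\ge e^{-\mu/z}$.

Thus $\inf F\ge1-o(1)$, and rescaling gives $\cJ_N(\gamma)\le(1+o(1))(Nm+a)$.

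\smallskip
\emph{Lower bound.}
Take a minimizing cover. By the upper bound, its total weight $J$ satisfies $J/m=O(N+z)$. Put $\Lambda=\log(N+z)$ and $\eta_i=zx_i/\mu$, and define
$$
A=\sum_im_ie^{-x_i},\qquad H=(2N-1)z^2-\frac z\mu\log\frac Aa,\qquad
V(\eta)=\frac1{2m}\sum_im_ie^{-|\eta-\eta_i|}.
$$
Note that $\int V=J/m$. Condition \eqref{eq:cover} at $v=I+\mu\eta/z$, combined with \eqref{eq:g2}, gives
\begin{equation}
(1+o(1))\,e^{z^2}V(\eta)\ge1-e^{-\mu(H-\eta)/z}\qquad\text{uniformly for }\eta\ge0.
\label{eq:V}
\end{equation}
We claim that
\begin{equation}
H\le(N-1)(2z^2-2)+z^2+(2+o(1))\int_{z^2}^\infty V+O(\Lambda).
\label{eq:H}
\end{equation}

We may assume $H>0$. The points $\eta_i$, which include $0$, cut $[0,H]$ into at most $N$ intervals. Consider one of them. Let $\delta$ be its length, $\bar\eta$ its midpoint, and $c$ the integral of $V$ over it. In its interior $V''=V$, so $c=2\sinh(\delta/2)V(\bar\eta)$. Also $H-\bar\eta\ge\delta/2$. If $\delta\ge2z^2-2$, then \eqref{eq:V} gives $e^{\delta/2-z^2}\le(1+o(1))c$, uniformly over such intervals. Using $\log x\le x-1$, and separately $c\le J/m$, we find that every interval satisfies
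\begin{equation}
\delta\le2z^2-2+(2+o(1))c\qquad\text{and}\qquad\delta\le2z^2+O(\Lambda).
\label{eq:delta}
\end{equation}

If there are exactly $N$ intervals, no $\eta_i$ lies to the right of the left endpoint of the last one. When its length $\delta$ exceeds $1$, we have $V(H-1)\le Je^{1-\delta}/(2m)$. Then \eqref{eq:V} at $\eta=H-1$ gives $\delta\le z^2+O(\Lambda)$. In this case we set the last interval aside.

In either case at most $N-1$ intervals remain. Those contained in $[0,z^2]$ have length at most $z^2\le2z^2-2$. To those contained in $[z^2,H]$ we apply the first bound in \eqref{eq:delta}. At most one is of neither kind, and to it we apply the second bound. Adding the lengths proves \eqref{eq:H}.

Insert the definition of $H$ into \eqref{eq:H} and multiply by $m/2$. Since $mz/(2\mu)=a$ and $a\log(A/a)\le A-a$, we get
\begin{equation}
Nm+a\le(1+o(1))\,m\int_{z^2}^\infty V+A+O(m\Lambda).
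\label{eq:last}
\end{equation}
Now
$$
m\int_{z^2}^\infty V+A=\sum_im_i\Big(\frac12\int_{z^2}^\infty e^{-|\eta-\eta_i|}d\eta+e^{-x_i}\Big).
$$
Both summands in the parentheses are at most $1$. If $\eta_i\le z^2/2$, the first is at most $e^{-z^2/2}$. Otherwise the second is at most $e^{-\mu z/2}$. The whole sum is therefore at most $(1+o(1))J$. Since $m\Lambda=o(Nm+a)$, inequality \eqref{eq:last} gives $J\ge(1-o(1))(Nm+a)$.\qed

\end{document}
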